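\documentclass{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\half}{t_{1/2}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\textbf{Speed Limits of Sampled-Data Secondary Control for Large Networks of Distributed Energy Resources}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how quickly a sampled-data secondary controller can move droop-controlled distributed energy resources (DERs) to new set points when deviations are limited at every bus. The interpolation law, or hold, may use the size $N$ of the network (total rating over smallest rating) but not its topology. For the nonlinear voltage and frequency dynamics, we consider set-point changes along equilibria with uniform bounds on the local data, the small-signal stability margin, and the static sensitivity. An explicit hold of duration $O(\log N\log\log N)$ then keeps every bus within any fixed tolerance of the moving equilibrium, under decoupled or lossy AC power flow. Under the decoupled power flow, no monotone hold improves this order, and the first-order hold needs a duration that is a power of $N$. For the linear frequency dynamics at constant voltages, on arbitrary lossless networks with filter time constants at most $\tau$, we also find the exact constant. If half of a step must be delivered by time $c\tau\ln N$, the worst per-bus gain can be kept bounded for $c>1/\pi$, and it grows polynomially under every monotone hold for $c<1/\pi$.
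\end{abstract}

\section{Introduction}
Grid-forming (GFM) DERs regulate voltage and frequency through droop laws, and grid-following (GFL) DERs inject the power they are told to inject. A secondary controller revises the set points of both~\cite{simpson2015}. In the architecture of Khatana, Chakraborty, and Salapaka~\cite{khatana2026}, all DERs solve an optimization problem at each sampling instant and then move to its solution along a linear ramp. Layered designs of this kind rely on the upper layer being slow, and how far that separation can be compressed is a central question for inverter-based grids~\cite{dallanese2026}. It is most pressing for large fleets, because a simultaneous update launches a wave that can converge from many buses onto one.

This paper asks how slow the update must be, and what shape it should have, for every bus to stay within limits. The analysis in~\cite{khatana2026} is stated in Euclidean norms with network-dependent constants, and it takes the linear ramp as given. Sampled-data feedback optimization is known to be locally practically stable for long enough sampling periods~\cite{belgioioso2022}. Separation of time scales can be avoided for monotone plants~\cite{bianchi2025}, but filtered droop dynamics are oscillatory. Transient studies of power networks treat aggregate and quadratic measures~\cite{paganini2020} or Bode-type integral limits~\cite{peng2026}. Second-order consensus on undirected graphs is stable at every size~\cite{tegling2023}, but stability does not control the worst bus, and passing from a mean-square bound to a per-bus bound costs a factor $\sqrt N$. Size-independent per-node bounds are studied as string stability~\cite{seiler2004} and scalable input-to-state stability~\cite{besselink2018}, through conditions on the local coupling. Input shaping~\cite{singer1990} acts on the command instead, but uses estimates of the modes. To our knowledge, the dependence of the required duration on $N$ has not been determined.

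We first treat the nonlinear dynamics, for set-point changes that satisfy uniform local, small-signal, and static bounds (conditions (A1)--(A3) below). The main results show that i)~a hold of duration $O(\log N\log\log N)$ keeps every bus near the moving equilibrium for any sequence of such changes, under the power flow of~\cite{khatana2026} and under lossy AC power flow, and ii)~under the power flow of~\cite{khatana2026} this order is necessary for every monotone hold, while the linear ramp needs a power of $N$. We then drop (A1)--(A3) and treat the linear frequency dynamics at constant voltages on all lossless networks, with unequal filter time constants at most $\tau$. There, iii)~the worst per-bus gain at frequency $\nu$ has the exact growth exponent $\frac12(1-(1+\tau^2\nu^2)^{-1/2})$, and iv)~the threshold time for delivering a step with bounded gain is $(\tau/\pi)\ln N$. In particular, holds that are optimal for small signals are too fast for large ones.

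Several tools are classical. The iteration in Theorem~\ref{thm:upper} is the analytic scheme of averaging and adiabatic theory~\cite{neishtadt1984,nenciu1993}; size-uniform adiabatic theorems for quantum lattices appear in~\cite{bachmann2018}. The hold in that theorem is a double-exponential window in the spirit of~\cite{takahasi1974}. Lemma~\ref{lem:sector} rests on the sector bound of~\cite{liskevich1995}, and Lemma~\ref{lem:tree} exploits the known dependence on $p$ of the $\ell^p$ spectrum of trees~\cite{figa1983}. Logarithmic integral inequalities are used for vehicle strings in~\cite{seiler2004}. From~\cite{khatana2026} we take only the model.

\section{Control Setup}\label{sec:setup}
Each bus $i$ of a connected network hosts a GFM-DER and a GFL-DER. In a frame rotating at the nominal frequency,
\begin{equation}\label{eq:model}
\begin{aligned}
\dot\delta_i&=\omega_i, & \tau_{P_i}\dot\omega_i&=-\omega_i-r_iP_i+u_i,\\
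V_i&=w_i-z_i, & \tau_{Q_i}\dot z_i&=-z_i+r_{V_i}Q_i .
\end{aligned}
\end{equation}
Here $r_i>0$ and $r_{V_i}$ are droop gains, $\tau_{P_i},\tau_{Q_i}>0$ are filter time constants, $u_i/r_i$ is the GFL-DER output, and $w_i$ is the voltage set point. The tuning parameters of~\cite{khatana2026} are absorbed in $r_{V_i}$ and $w_i$. The \emph{decoupled power flow} used there is
\begin{equation}\label{eq:dec}
\begin{aligned}
P_i&=\textstyle G_iV_i^2+\sum_{k\ne i} b_{ik}V_iV_k(\delta_i-\delta_k),\\
Q_i&=\textstyle b_i^{\rm sh}V_i^2+\sum_{k\ne i} b_{ik}V_i(V_i-V_k),
\end{aligned}
\end{equation}
with $b_{ik}=b_{ki}\ge0$. Its admittance matrix has $Y_{ik}=jb_{ik}$ and $Y_{ii}=G_i-j(b_i^{\rm sh}+\sum_{k\neq i}b_{ik})$. We also consider the \emph{AC power flow} for any complex symmetric $Y$,
\begin{equation}\label{eq:ac}
P_i+jQ_i=\textstyle\sum_k\overline{Y_{ik}}\,V_iV_k\,e^{j(\delta_i-\delta_k)}.
\end{equation}

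The secondary controller supplies the command $\cc=(u,w)$. We allow any values of the command, whatever optimization problem produced them. A \emph{hold} is a nondecreasing function $h:\mathbb R\to[0,1]$ with $h(t)=0$ for $t<0$ and $h(\infty)=1$. A step from $\cc_q$ to $\cc_{q+1}$ that starts at time $t_q$ is executed as
\begin{equation}\label{eq:hold}
\cc(t)=\cc_q+h(t-t_q)(\cc_{q+1}-\cc_q),
\end{equation}
so box constraints on the commands hold between samples. The hold has \emph{duration} $\Delta$ if $h(\Delta)=1$, and its \emph{delivery time} is $\half(h):=\inf\{t:h(t)\ge1/2\}$. The \emph{first-order hold} of~\cite{khatana2026} is $h(t)=\min\{t/\Delta,1\}$ for $t\ge0$. Time spent on computation merely postpones $t_q$.

Let $m_i:=1/r_i$, which is proportional to the rating under the usual droop design. A network has \emph{size at most $N$} if $\sum_im_i\le N\min_im_i$. For identical DERs this says that there are at most $N$ buses. We assume $N\ge 3$ and write $\ell:=\ln N$. For a vector with one block $x_i$ per bus, let
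\[
\|x\|_\infty:=\max_i|x_i|,\qquad \|x\|_2^2:=\frac{\sum_im_i|x_i|^2}{\sum_im_i},
\]
where $|\cdot|$ is the Euclidean norm. Then
\begin{equation}\label{eq:norms}
\|x\|_2\le\|x\|_\infty\le\sqrt N\,\|x\|_2 .
\end{equation}
Matrices carry the induced norms, means are weighted by $m_i$, and a hat denotes the Laplace transform.

\section{Stability Analysis}
\subsection{Analysis of the Coupled Voltage and Frequency Loops}
Let $\theta$ be $\delta$ minus its mean, and let $x_i=(\theta_i,\omega_i,z_i)$. On the subspace where $\theta$ has zero mean, \eqref{eq:model} reads $\dot x=f(x,\cc)$, and its equilibria are the synchronous states. Let $\Lambda,S\ge1$. A step from $\cc_q$ to $\cc_{q+1}$ is \emph{$(\Lambda,S)$-secure} if there is a continuous curve $x^\star(\eta)$, $\eta\in[0,1]$, of equilibria for the commands $\cc_q+\eta(\cc_{q+1}-\cc_q)$ along which the following hold, with $J(\eta)$ the Jacobian $f_x$ at $x^\star(\eta)$.
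\begin{itemize}
\item[(A1)] The numbers $\tau_{P_i}^{\pm1}$, $\tau_{Q_i}^{\pm1}$, $r_i\sum_k|Y_{ik}|$, $|r_{V_i}|/r_i$, $|u_i|$, $|w_i|$, $|V_i^\star|$, and $|\theta_i^\star-\theta_k^\star|$ on every line, are at most $\Lambda$.
\item[(A2)] $\|e^{tJ(\eta)}\|_2\le\Lambda e^{-t/\Lambda}$ for $t\ge0$.
\item[(A3)] $\|J(\eta)^{-1}\|_\infty\le S$.
\end{itemize}
Condition (A1) is local, (A2) is a small-signal margin in the mean-square norm, and (A3) bounds the static sensitivity. Steps need not be small. Keeping $\Lambda$ and $S$ fixed as $N$ grows does restrict the networks; for example, it excludes arbitrarily long feeders. Our first result turns these conditions on frozen operating points into a per-bus guarantee for the nonlinear sampled-data system.

\begin{theorem}\label{thm:upper}
For every $\Lambda\ge1$ and $\varepsilon\in(0,1)$ there is $C_0\ge3$ with the following property. Let $M\ge\ln(C_0S\sqrt N)$ be an integer, $R:=\ln(3M)$, and $\Delta\ge C_0S^3MR$. For $0\le t\le\Delta$ set
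\begin{equation}\label{eq:dexp}
h(t):=\bar\eta\Big(\frac{2Rt}{\Delta}-R\Big),\quad
\bar\eta(\xi):=\frac{\int_{-R}^{\xi}e^{-\cosh y}dy}{\int_{-R}^{R}e^{-\cosh y}dy}.
\end{equation}
Take any network of size at most $N$ with power flow~\eqref{eq:dec} or~\eqref{eq:ac}. Apply any sequence of $(\Lambda,S)$-secure steps with $t_{q+1}\ge t_q+\Delta$, where each curve of equilibria begins at the end of the previous one and the state starts at the beginning of the first. Let $x^\star(t)$ be the equilibrium on these curves for the command $\cc(t)$. Then
\[
\|x(t)-x^\star(t)\|_\infty\le\varepsilon\quad\text{for all }t\ge0 .
\]
If also $\cc_{q+1}-\cc_q\to0$, then $x(t)-x^\star(t)\to0$. For fixed $\Lambda,S,\varepsilon$, a duration $\Delta=O(\log N\log\log N)$ is thus sufficient.
\end{theorem}

\begin{proof}
Constants $C,C_1,C_2$ depend only on $\Lambda$, and $C_0$ is taken large. Put $T:=\Delta/(2R)\ge C_0S^3M/2$. Steps 1--3 concern a single secure step, for which we write the vector field as $f(x,\eta)$.

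\textbf{Step 1: Regularity of the vector field.}
Written with sines and cosines, $f$ is entire in $(x,\eta)$. By (A1), $\|f\|_\infty\le C$ on each complex set $\|x-x^\star(\eta_0)\|_\infty\le2$, $|\eta-\eta_0|\le2$, with $\eta_0\in[0,1]$. By Cauchy's estimates, its first and second derivatives are bounded by $C$ in $\|\cdot\|_\infty$ on the sets of radius $1$. On these sets we also have
\begin{equation}\label{eq:lip2}
\|f_x(x,\eta)-f_x(x',\eta')\|_2\le C\big(\|x-x'\|_\infty+|\eta-\eta'|\big).
\end{equation}
Indeed, the $\theta$-equation is linear. In the other equations, the $(i,k)$ block of the difference is at most $C(r_i|Y_{ik}|+1_{i=k})$ times the bracket in~\eqref{eq:lip2}. The nonnegative matrix $(r_i|Y_{ik}|)$ is self-adjoint for the weights $m_i$ and has row sums at most $\Lambda$, so its $2$-norm is at most $\Lambda$.

\textbf{Step 2: Inversion of the static equations.}
Fix $\eta_0$ and consider $x\mapsto x-J(\eta_0)^{-1}(f(x,\eta)-y)$. Let $\varrho_0:=1/(C_1S)$ with $C_1$ large. For $|\eta-\eta_0|\le\varrho_0$, this map has Lipschitz constant at most $1/2$ on the complex $\infty$-ball of radius $\varrho_0$ about $x^\star(\eta_0)$. It moves the center by at most $CS(|\eta-\eta_0|+\|y\|_\infty)$. Choose $\varrho:=1/(C_2S^2)\le\varrho_0/2$ so that this is at most $\varrho_0/4$ when $|\eta-\eta_0|,\|y\|_\infty\le2\varrho$.

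For such data, $f(x,\eta)=y$ has exactly one solution in the ball, and it lies within $\varrho_0/2$ of the center. The solution is analytic and is real for real data. By continuity it equals $x^\star(\eta)$ for $y=0$ and $\eta\in[0,1]$. Two base points within $2\varrho$ of each other therefore have centers within $\varrho_0/2$, and their local solutions agree by uniqueness. We obtain an analytic function $X$ with
\[
f(X(\eta,y),\eta)=y,\qquad X(\eta,0)=x^\star(\eta),
\]
on the convex set $\operatorname{dist}(\eta,[0,1])<\varrho$, $\|y\|_\infty<\varrho$. Since $\|f_x^{-1}\|_\infty\le CS$ there, $X$ is $CS$-Lipschitz.

\textbf{Step 3: An exponentially accurate trajectory.}
Since $R>1$, the denominator in~\eqref{eq:dexp} exceeds $1/3$. Hence $|\bar\eta'(\xi)|\le3$ for $|\im\xi|\le1/4$. For $|\xi\pm R|\le1/4$ we have $\re\cosh\xi\ge\frac12e^{R-1/4}\cos\frac14\ge M$, and so $|\bar\eta'(\xi)|\le3e^{-M}$.

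For $0\le k\le M$, let $D_k$ be the complex neighborhood of $[-R,R]$ of radius $\varrho_k:=\frac\varrho4(1-\frac k{M+1})$. Then $\bar\eta(D_0)$ is within $\varrho$ of $[0,1]$. Define
\[
y_0:=0,\quad x_k(\xi):=X(\bar\eta(\xi),y_k(\xi)),\quad y_{k+1}:=x_k'/T .
\]
On $D_0$ we have $\|y_1\|_\infty\le CS/T$. Cauchy's estimate gives
\[
\sup_{D_k}\|y_{k+1}-y_k\|_\infty\le\frac{CS(M+1)}{T\varrho}\sup_{D_{k-1}}\|y_k-y_{k-1}\|_\infty ,
\]
and the factor is at most $C/C_0\le e^{-1}$. By induction $\|y_k\|_\infty\le CS/T<\varrho$ on $D_{k-1}$, so the iteration is well defined. Set $\tilde x(t):=x_M((t-t_q)/T-R)$ for $t\in[t_q,t_q+\Delta]$. This function is real, $\dot{\tilde x}=y_{M+1}$, and $f(\tilde x,\cc(t))=y_M$. Therefore
\begin{equation}\label{eq:resid}
\|\dot{\tilde x}-f(\tilde x,\cc)\|_\infty\le e^{-M},\quad \|\tilde x-x^\star\|_\infty\le\frac{CS^2}{T}\le\frac C{C_0}.
\end{equation}

The error is much smaller at the ends of the step. Let $a_k$ be the supremum of $\|x_k-X(0,0)\|_\infty$ on the disc $|\xi+R|<\varrho_k$, where $|\bar\eta|\le e^{-M}$. Then $a_0\le CSe^{-M}$, and the same Cauchy estimate gives $a_k\le CSe^{-M}+e^{-1}a_{k-1}$. Thus $a_M\le CSe^{-M}$. The same argument applies at $\xi=R$.

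\textbf{Step 4: Comparison with the true trajectory.}
Between steps set $\tilde x:=x^\star$. The difference $d:=x-\tilde x$ starts at zero and has jumps of size at most $CSe^{-M}$ at the ends of the steps. Elsewhere,
\[
\dot d=\tilde J(t)d+\rho(t),\qquad \|\rho\|_\infty\le e^{-M},
\]
where $\tilde J$ is the average of $f_x$ over the segment from $\tilde x$ to $x$.

Let $T_0:=\Lambda\ln(4\Lambda)$, which is less than $\Delta$ for large $C_0$. Let $J(t)$ denote the Jacobian at $x^\star(t)$. By~\eqref{eq:lip2} and Step 2, it is Lipschitz in $t$ with constant $CS/T\le C/C_0$. So, as long as $\|d\|_\infty\le d_0$,
\[
\|\tilde J(t)-J(t_0)\|_2\le C(d_0+1/C_0),\quad t_0\le t\le t_0+T_0 .
\]
Choose $d_0\le\varepsilon/2$ and $C_0$ so that this is at most $\ln2/(\Lambda T_0)$. By (A2) and Gr\"onwall's inequality, the transition matrix of $\tilde J$ has $2$-norm at most $2\Lambda$ within such a window and at most $1/2$ across it. Each window contains at most two jumps. Summing a geometric series and using~\eqref{eq:norms},
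\[
\|d\|_2\le CSe^{-M},\qquad \|d\|_\infty\le CS\sqrt Ne^{-M}\le C/C_0 .
\]
For large $C_0$, this bound and the jumps are both below $d_0/2$. Hence $\|d\|_\infty\le d_0$ never fails, and~\eqref{eq:resid} gives the first claim.

Finally, $x-x^\star$ obeys a linear equation of the same kind, with forcing $-\dot x^\star$. During step $q$ this forcing is at most $CS\|\cc_{q+1}-\cc_q\|_\infty/T$, which gives the second claim.
\end{proof}

The commands in Theorem~\ref{thm:upper} may come from any feedback law, provided that the steps it produces are secure. The filters may be unequal, and voltages and angles move together.

We next show that the duration cannot be shortened in order. The reason for the iterated logarithm is that the nonlinearity generates the powers $h^m$, and the network can amplify each of them.

\begin{theorem}\label{thm:lower}
There are absolute constants $\Lambda,S,N_0$ and $\gamma>0$ such that the following holds for $N\ge N_0$. Suppose that a hold $h$ achieves $\sup_t\|x(t)-x^\star(t)\|_\infty\le1$ for every single $(\Lambda,S)$-secure step, started at equilibrium, on every network of size at most $N$ with power flow~\eqref{eq:dec}. Then
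\[
\half(h)\ge\gamma\ln N\ln\ln N .
\]
If $h$ is a first-order hold, then $\Delta\ge N^\gamma$.
\end{theorem}

\begin{proof}
All constants are absolute, $N$ is large, and $\sigma:=\ell^{-2}$.

\textbf{Step 1: The network.}
Apply Lemma~\ref{lem:tree} with $\lambda_0=1-j$, exponent $1/8<\frac12(1-2^{-1/2})$, and size $N/2$. It gives a tree with $n\le N/2$ buses, Laplacian $A_0$, leaf indicator $v$, and leaf fraction $\bar v\ge1/C$. Since $-(s^2+s)=\lambda_0$ at $s=j$, there are a constant $\chi\in(0,1/8]$ and a fixed interval $I$ about $1$ such that
\begin{equation}\label{eq:amp}
\big|[(A_0+(s^2+s+\chi)\mathbb I)^{-1}v]_0\big|\ge N^{1/8}/C
\end{equation}
for $s\in\sigma+jI$. The index $0$ denotes the root.

Give the tree buses $r_i=1$, and add a line of susceptance $\chi/n$ between every two of them. Let $\beta:=N^{-1/16}$. Add one bus $*$ with $m_*=\beta n\bar v\in[1,n]$, joined to each leaf by susceptance $\beta/4$. The size is at most $2n\le N$. Take all time constants equal to $1$, all $r_{V_i}=0$, and no shunts. Keep $u=-\beta v/4$ and $w=1$ on the tree, and keep $u_*=1/4$. The step lowers $w_*$ from $1$ to $1-\epsilon$, where $\epsilon\in[0,1/4]$. At equilibrium $\omega=z=0$, the tree angles are equal, and $\delta_*$ exceeds them by $1/w_*$.

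\textbf{Step 2: These steps are secure.}
Condition (A1) is immediate. The Jacobian acts by
\[
(\theta,\omega,z)\mapsto(\Pi\omega,\ -A\theta-\omega+Bz,\ -z).
\]
Here $\Pi$ removes the mean, $A_{ik}=-r_ib_{ik}V_iV_k$ for $i\ne k$, $A\mathbf 1=0$, and $B$ is bounded in both norms. In the column of any leaf, every off-diagonal entry of $-A$ is at least $\chi/n$. Comparing the largest and smallest entries of a solution of $\dot y=-Ay$ shows that $\max_iy_i-\min_iy_i$ decays at rate at least $\chi\bar v$.

On vectors of zero mean, the self-adjoint matrix $A$ therefore has spectrum in $[\chi\bar v,C]$, and $\|A^{-1}\|_\infty\le2/(\chi\bar v)$. The first fact gives (A2), mode by mode. The second gives (A3), by solving successively for $z$, $\Pi\omega$, the mean of $\omega$, and $\theta$.

\textbf{Step 3: The angle of bus $*$ has a spectral gap.}
Start with the tree angles at $0$ and $\delta_*=1$. Then $z\equiv0$, and by symmetry all leaves have the same angle $\delta_L$. Put $F:=\frac14[(1-\epsilon h)(\delta_*-\delta_L)-1]$. The vector $\delta$ of tree angles and the angle $\delta_*$ satisfy
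\begin{equation}\label{eq:two}
\begin{aligned}
\ddot\delta+\dot\delta+(A_0+\chi\mathbb I-\chi E)\delta&=\beta Fv,\\
\ddot\delta_*+\dot\delta_*&=-F,
\end{aligned}
\end{equation}
where $E=\mathbf 1\mathbf 1^\top/n$. The hypothesis gives $|F|\le C$ and $|\omega_0|\le1$.

Let $s\in\sigma+jI$. The term $\chi E$ changes only the mean mode, so it changes the entry in~\eqref{eq:amp} by $O(1)$. Thus $\ell^2\ge|\hat\omega_0(s)|\ge\beta N^{1/8}|\hat F(s)|/C$. By the second equation of~\eqref{eq:two},
\begin{equation}\label{eq:gap}
\big|\widehat{(\delta_*-1)}(s)\big|\le C\ell^2N^{-1/16}.
\end{equation}
In the first equation, the mean of $\delta$ is at most $C\beta t$ in modulus. The other modes have eigenvalues in $[\chi,C]$, so together they have $2$-norm at most $C\beta$. Since $\bar v\ge1/C$, we get $|\delta_L(t)|\le C\beta(1+t)$.

\textbf{Step 4: Each Volterra term has a spectral gap.}
Let $g(t):=\frac t4e^{-t/2}$ for $t\ge0$. This is a probability density with mean $4$. The second equation of~\eqref{eq:two} is equivalent to
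\[
\delta_*=1+g*\big(\epsilon h\delta_*+(1-\epsilon h)\delta_L\big).
\]
Iterating gives $\delta_*=\sum_{m\ge0}\epsilon^m\vartheta_m+O(\beta(1+t))$, where $\vartheta_0:=1$ and $\vartheta_m:=g*(h\vartheta_{m-1})$. Let $\mathsf S_i$ be the partial sums of independent variables with density $g$. Then $\vartheta_m(t)=\mathbb E\prod_{i=1}^mh(t-\mathsf S_i)$. By monotonicity and Markov's inequality,
\begin{equation}\label{eq:sandwich}
\tfrac12h(t-8m)^m\le\vartheta_m(t)\le h(t)^m .
\end{equation}

Fix $s\in\sigma+jI$ and let $\mathcal G(\epsilon):=\sum_{m\ge1}\epsilon^m\hat\vartheta_m(s)$. We have $|\mathcal G|\le\ell^2$ for complex $|\epsilon|\le1/2$. By~\eqref{eq:gap}, $|\mathcal G|\le C\ell^4N^{-1/16}$ on $[0,1/4]$. In the disc $|\epsilon|<1/2$ slit along $[0,1/4]$, the harmonic measure of the slit is bounded below on the circle $|\epsilon|=1/4$. Lemma~\ref{lem:potential} gives $|\mathcal G|\le N^{-\gamma_1}$ on that circle, for some $\gamma_1\in(0,1)$. Hence
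\begin{equation}\label{eq:coef}
|\hat\vartheta_m(s)|\le4^mN^{-\gamma_1},\qquad m\ge1,\ s\in\sigma+jI .
\end{equation}

For the first-order hold and any $s$ with $\re s=\sigma>0$,
\begin{equation}\label{eq:foh}
|\hat h(s)|=\frac{|1-e^{-s\Delta}|}{\Delta|s|^2}\ge\frac{\sigma}{(1+\sigma\Delta)|s|^2}.
\end{equation}
Since $\hat\vartheta_1=\hat g\hat h$, \eqref{eq:coef} then gives $\Delta\ge N^{\gamma_1}/C-\ell^2$. This proves the last claim.

\textbf{Step 5: Each scale of $\ln(1/h)$ costs time of order $\ell$.}
We may assume $\half(h)\le\ell^2$. For $a\ge1$ put $T_a:=\inf\{t:h(t)>e^{-a}\}$, so that $0\le T_a\le\half(h)$. Let $\sqrt\ell\le a\le\ell$ and $m:=\lceil\ell/a\rceil$. Then $m\le2\sqrt\ell$ and $\ell\le ma\le2\ell$. By~\eqref{eq:sandwich}, $\vartheta_m\le1/N$ before $T_a$. The function
\[
\phi(s):=\int_0^\infty e^{-st}\vartheta_m(T_a+t)\,dt
\]
is bounded by $\ell^2$ for $\re s\ge\sigma$. On $\sigma+jI$, \eqref{eq:coef} and $\sigma T_a\le1$ give
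\[
|\phi|\le e\,(4^mN^{-\gamma_1}+\ell^2/N)\le N^{-\gamma_1/2}.
\]
Lemma~\ref{lem:potential} in the half-plane $\re s>\sigma$ yields $\phi(2)\le\phi(1+\sigma)\le N^{-\gamma_2}$ for some $\gamma_2\in(0,1)$.

Put $a':=\gamma_2a/8\ge1$. By~\eqref{eq:sandwich}, $\vartheta_m\ge\frac12N^{-\gamma_2/4}$ after time $T_{a'}+8m$. Therefore
\[
N^{-\gamma_2}\ge\phi(2)\ge\tfrac14N^{-\gamma_2/4}e^{-2(T_{a'}-T_a+8m)},
\]
and so $T_{a'}-T_a\ge\gamma_2\ell/4$. Starting from $a=\ell$, we can replace $a$ by $a'$ at least $\ln\ell/(2\ln(8/\gamma_2))$ times. Adding these increments proves the theorem.
\end{proof}

For~\eqref{eq:dec}, any fixed tolerance in $(0,1)$, and sufficiently large fixed $\Lambda$ and $S$, the shortest admissible duration is therefore $\Theta(\log N\log\log N)$. The steps used in the proof change one voltage set point and leave the dispatch fixed.

\subsection{Analysis of the Frequency Loop at Constant Voltages}
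We now drop (A1)--(A3) and hold the voltages at constant positive values. Under~\eqref{eq:dec}, the deviations from a synchronous state obey
\begin{equation}\label{eq:lin}
\boldsymbol\tau\ddot\delta+\dot\delta+A\delta=u,\quad (Ay)_i=r_i\textstyle\sum_ka_{ik}(y_i-y_k),
\end{equation}
with $\omega=\dot\delta$, $\boldsymbol\tau=\operatorname{diag}(\tau_{P_i})$, and $a_{ik}=b_{ik}V_iV_k$. This is also the linearized swing equation. Let $\mathcal N(N,\tau)$ be the class of all such systems of size at most $N$ with $\tau_{P_i}\le\tau$. Topology and line weights are unrestricted. Define
\[
H(s):=s^2\boldsymbol\tau+s\mathbb I+A,\qquad \psi(y):=\frac12\Big(1-\frac1{\sqrt{1+y^2}}\Big).
\]
The transfer matrix from $u$ to $\omega$ is $sH(s)^{-1}$. Its $2$-norm on the imaginary axis is at most $1$, because $\re\langle s^{-1}H(s)y,y\rangle=\|y\|_2^2$ there. The per-bus norm behaves differently.

\begin{theorem}\label{thm:freq}
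Let $\nu\ne0$. Every system in $\mathcal N(N,\tau)$ satisfies
\[
\|j\nu H(j\nu)^{-1}\|_\infty\le2\big(1+\sqrt{1+\tau^2\nu^2}\,\ln N\big)N^{\psi(\tau\nu)} .
\]
For every $\epsilon>0$ there is $C=C(\tau,\nu,\epsilon)$ such that, for every $N$, some system in $\mathcal N(N,\tau)$ has gain at least $N^{\psi(\tau\nu)-\epsilon}/C$. It can be taken to be a tree of identical DERs with degrees at most $3$ and line weights in $[1/C,C]$.
\end{theorem}

\begin{proof}
For $b>\tau$ we have $(1-bs)H(s)=(1-bs)A+D(s)$, where $D(s)$ is diagonal with
\begin{equation}\label{eq:D}
D_i(s)=s-(b-\tau_{P_i})s^2-b\tau_{P_i}s^3 .
\end{equation}
At $s=j\nu$, $\re D_i\ge(b-\tau)\nu^2$. By Lemma~\ref{lem:sector},
\[
\|e^{-\rho(1-bs)H(s)}\|_\infty\le N^{\psi(b\nu)}e^{-\rho(b-\tau)\nu^2},\qquad\rho>0 .
\]
Consequently
\begin{equation}\label{eq:rep}
H(s)^{-1}=(1-bs)\int_0^\infty e^{-\rho(1-bs)H(s)}d\rho ,
\end{equation}
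and the gain is at most $\sqrt{1+b^2\nu^2}\,N^{\psi(b\nu)}/((b-\tau)|\nu|)$. Take $b=\tau+1/(|\nu|\ell)$ and use $|\psi'|\le1/5$ to get the upper bound. For the lower bound, take all $\tau_{P_i}=\tau$ and apply Lemma~\ref{lem:tree} with $\lambda_0=\tau\nu^2-j\nu$. For this value $\alpha(\lambda_0)=\psi(\tau\nu)$.
\end{proof}

The extremal command is simple: all leaves of a radial feeder change their output by the same amount. We next translate the exponent $\psi$ into a limit on time. For a hold $h$, let
\[
\Gamma(h,N):=\sup\|\omega(t)\|_\infty ,
\]
where the supremum is over $t\ge0$, all systems in $\mathcal N(N,\tau)$ started at rest, and all inputs $u=h(t)v$ with $\|v\|_\infty\le1$. A single bus shows that $\Gamma\ge1$.

Let $\mathsf Z$ be the absolute value of the product of two independent standard normal variables. Then $\mathbb E\mathsf Z=2/\pi$, $\mathbb E\mathsf Z^2=1$, and $\mathbb E\cos(\nu\mathsf Z)=(1+\nu^2)^{-1/2}$. The function
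\[
\Psi(s):=\tfrac12\big(1-\mathbb Ee^{-s\mathsf Z}\big)
\]
is analytic for $\re s>-1$ and bounded for $\re s\ge0$. It satisfies
\begin{equation}\label{eq:Psi}
\re\Psi(j\nu)=\psi(\nu),\quad\Psi'(0)=\tfrac1\pi,\quad\Psi(+\infty)=\tfrac12 .
\end{equation}

\begin{theorem}\label{thm:limit}
If the holds $h_N$ satisfy $\half(h_N)\le c\tau\ln N$, then
\[
\liminf_{N\to\infty}\frac{\ln\Gamma(h_N,N)}{\ln N}\ge\sup_{y>0}\{\Psi(y)-cy\}.
\]
The right side is positive for $c<1/\pi$ and tends to $1/2$ as $c\to0$. Moreover, for every $\epsilon>0$ there is $C$ such that the first-order hold of any duration $\Delta$ has
\[
\Gamma(h,N)\ge\frac{N^{1/2-\epsilon}}{C(1+\Delta/\tau)} .
\]
Both bounds already hold over trees of identical DERs.
\end{theorem}

\begin{proof}
Rescale time so that $\tau=1$, and take all $\tau_{P_i}=1$.

\textbf{Step 1: The gain bounds the spectrum of the hold.}
Fix $\sigma>0$. For $s=\sigma+j\nu$ let $\lambda:=-(s^2+s)$. Put $\alpha_\sigma(\nu):=\alpha(\lambda)$ if $\re\lambda>0$, and $\alpha_\sigma(\nu):=0$ otherwise. As $\sigma\to0$, $\alpha_\sigma(\nu)\to\psi(\nu)$. On the trees of Lemma~\ref{lem:tree},
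\[
\Gamma/\sigma\ge|\hat\omega_0(s)|=|s\hat h(s)|\,\big|[(A-\lambda\mathbb I)^{-1}v]_0\big| .
\]
So for each $s$ and each $\alpha'<\alpha_\sigma(\nu)$ there is $C$, independent of $h$ and $N$, with
\begin{equation}\label{eq:spec}
|\hat h(s)|\le C\,\Gamma(h,N)N^{-\alpha'} .
\end{equation}
When $\alpha_\sigma(\nu)=0$ this is trivial, since $\Gamma\ge1$. Taking $\nu$ large and $\sigma$ small, and using~\eqref{eq:foh}, proves the claim for the first-order hold.

\textbf{Step 2: A small spectrum forces a delay.}
Pass to a subsequence along which $\ln\Gamma/\ell$ tends to the lower limit $\gamma$, which we may assume finite. The function $\phi_N(s):=\sigma\hat h_N(\sigma+s)$ is bounded by $1$ for $\re s\ge0$. For $y>0$,
\[
\phi_N(y)\ge\frac{\sigma}{2(\sigma+y)}e^{-(\sigma+y)c\ell}.
\]
Apply~\eqref{eq:poisson} to $\phi_N$ and divide by $\ell$. The integrands are nonpositive, so Fatou's lemma and~\eqref{eq:spec} give
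\[
-c(\sigma+y)\le\gamma-\frac1\pi\int_{\mathbb R}\frac{y\,\alpha_\sigma(\nu)}{y^2+\nu^2}\,d\nu .
\]
As $\sigma\to0$, the last term tends to the Poisson integral of $\psi$, which is $\Psi(y)$. Hence $\gamma\ge\Psi(y)-cy$. The remaining assertions follow from~\eqref{eq:Psi}.
\end{proof}

Having shown that no hold beats $(\tau/\pi)\ln N$, we construct holds that approach this time. One family is built from $\Psi$ itself. A second, slower by a factor $\pi/2$, is a cascade of identical first-order lags.

\begin{theorem}\label{thm:attain}
Fix $\kappa\in(0,1)$, and let $\Phi(s)$ be $2\Psi(s)$ or $\ln(1+s)$. Put $\mu:=\Phi'(0)$, which is $2/\pi$ or $1$, respectively. Let $b:=\tau/\kappa$ and $M:=\lceil\ln N/(2\kappa)\rceil$. The step response $h_N$ of
\[
K(s):=(1+bs)^{-3}e^{-M\Phi(bs)}
\]
is a hold, and as $N\to\infty$,
\begin{align*}
\half(h_N)&=(1+o(1))\frac{\mu\tau\ln N}{2\kappa^2},\\
\Gamma(h_N,N)&\le(1-\kappa)^{-1/2}+o(1).
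\end{align*}
In particular, for every $c>1/\pi$ there are holds with $\half\le c\tau\ln N$ for large $N$ and with $\Gamma$ bounded in $N$.
\end{theorem}

\begin{proof}
Rescale time so that $b=1$. Then $\tau_{P_i}\le\kappa$ and $\ell\le2\kappa M$. Write $s=\sigma+j\nu$. Implied constants depend only on $\kappa$.

\textbf{Step 1: Properties of the filter.}
$K$ is the Laplace transform of a probability distribution on $[0,\infty)$. It is the law of a sum of three unit exponential variables and either a Poisson$(M)$ number of copies of $\mathsf Z$ or $M$ further exponential variables, all independent. Its mean is $\mu M+3$ and its variance is $M+3$. Chebyshev's inequality gives the delivery time.

For small $|\sigma|$, uniformly in $\nu$,
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi(\sigma)&=\mu\sigma-\sigma^2/2+O(|\sigma|^3),\\
\re\Phi(s)-\Phi(\sigma)&\ge(2-O(|\sigma|))\,\psi(\nu).
\end{aligned}
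\end{equation}
The first line is Taylor's formula. For the second, note that $\psi(y)$ increases and $\psi(y)/y^2\le1/4$ decreases on $y>0$. So $\psi(a\nu)/\psi(\nu)$ lies between $1$ and $a^2$ for $a>0$. If $\Phi=\ln(1+s)$, use $\frac12\ln(1+y^2)\ge2\psi(y)$ with $y=\nu/(1+\sigma)$. If $\Phi=2\Psi$, the left side is $\mathbb E[e^{-\sigma\mathsf Z}(1-\cos\nu\mathsf Z)]$. This differs from $2\psi(\nu)$ by $O(|\sigma|\min\{1,\nu^2\})=O(|\sigma|\psi(\nu))$.

\textbf{Step 2: A representation of the response.}
Fix a small $\epsilon>0$, and then a small $\sigma_0\in(0,\epsilon]$. For $|\sigma|\le\sigma_0$, \eqref{eq:D} gives
\[
\re D_i(s)\ge\sigma-\sigma^2+(1-\kappa-3|\sigma|)\nu^2 .
\]
By Lemma~\ref{lem:sector},
\begin{equation}\label{eq:semi}
\begin{aligned}
&\|e^{-\rho(1-s)H(s)}\|_\infty\\
&\quad\le N^{\psi(\nu/(1-\sigma))}e^{-\rho[\sigma-\sigma^2+(1-\kappa-3|\sigma|)\nu^2]} .
\end{aligned}
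\end{equation}
In particular,~\eqref{eq:rep} holds on the line $\sigma=\sigma_0$.

The system has no poles in $\re s>0$, since $\re\langle s^{-1}H(s)y,y\rangle\ge\|y\|_2^2$ there. Also $\hat\omega=KH^{-1}v$. Laplace inversion and Fubini's theorem give $\omega(t)=\int_0^\infty\Theta(t,\rho)v\,d\rho$, where
\[
\Theta(t,\rho):=\frac1{2\pi j}\int_{\re s=\sigma}(1-s)K(s)e^{st}e^{-\rho(1-s)H(s)}ds
\]
with $\sigma=\sigma_0$. The integrand is analytic and $O(\nu^{-2})$ in the strip $|\sigma|\le\sigma_0$. We may therefore choose $\sigma$ in this range separately for each $(t,\rho)$.

\textbf{Step 3: A Gaussian bound.}
Put $R:=M/2+\rho$ and $R_t:=t-\mu M+M/2$. Combine~\eqref{eq:Phi} and~\eqref{eq:semi} with $\ell\le2\kappa M$ and $\nu^2\ge4\psi(\nu)$. For $\sigma_0$ small enough, the integrand has norm at most
\[
\frac{1+O(\epsilon)}{1+\nu^2}\,e^{\sigma(R_t-R)+(1+\epsilon)\sigma^2R}\,e^{-4(1-\kappa-\epsilon)R\psi(\nu)} .
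\]
We have $4\psi(\nu)\sim\nu^2$ at the origin and $R\ge M/2$. Laplace's method thus gives, for large $M$,
\[
\|\Theta(t,\rho)\|_\infty\le\frac{1+O(\epsilon)}{\sqrt{4\pi(1-\kappa)R}}\,e^{\sigma(R_t-R)+(1+\epsilon)\sigma^2R}.
\]

If $|R_t-R|>2\sigma_0R$, take $\sigma=-\sigma_0\operatorname{sign}(R_t-R)$. The exponent is then at most $-(1-\epsilon)\sigma_0^2R$, so these $R$ contribute $o(1)$ to the integral over $\rho$.

Otherwise take $\sigma=-(R_t-R)/(2(1+\epsilon)R)$. The exponent becomes $-(R_t-R)^2/(4(1+\epsilon)R)$. In this range $R=(1+O(\epsilon))R_t$, so the integral over $R$ is bounded by a Gaussian integral and is at most $(1+O(\epsilon))(1-\kappa)^{-1/2}$.

Both estimates are uniform in $t$ and in the network. Let $N\to\infty$ and then $\epsilon\to0$. For the last claim, take $\Phi=2\Psi$ and $\kappa$ close to $1$.
\end{proof}

These holds do not finish in finite time, so successive steps are superposed: $u(t)=\sum_qh(t-t_q)(u_{q+1}-u_q)$, with $u_0=0$. This is a convex combination of past commands, and linearity gives
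\[
\|\omega(t)\|_\infty\le\Gamma(h,N)\textstyle\sum_q\|u_{q+1}-u_q\|_\infty .
\]
Superposition also covers inexact GFL tracking. If the inner loop of DER $i$ has impulse response $g_i$, the bound is multiplied by at most $\int_0^\infty\max_i|g_i(t)|\,dt$.

\section{Conclusion}
This paper determined how the time needed for a secondary update grows with the size of the network when deviations are limited at every bus. For the linear frequency loop at constant voltages, the threshold is $(\tau/\pi)\ln N$. For the nonlinear model with decoupled power flow and uniformly secure steps, it has order $\log N\log\log N$. In both settings the first-order hold needs a power of $N$, and changing the interpolation law alone removes this cost. The nonlinear upper bound also covers lossy AC power flow, but the matching lower bound is proved only for the decoupled model. All limits are worst cases over networks, so a hold designed for a known network may be faster. Two questions remain open: whether the lower bound extends to~\eqref{eq:ac}, and which constraints on the optimizer would enforce (A1)--(A3).

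\appendix
\subsection{Supporting Lemmas}
\begin{lemma}\label{lem:sector}
Let $A$ be as in~\eqref{eq:lin} for a network of size at most $N$. Let $D$ be a complex diagonal matrix, and let $\zeta=|\zeta|e^{j\varphi}$ with $|\varphi|<\pi/2$. Then
\[
\|e^{-\zeta A-D}\|_\infty\le N^{(1-\cos\varphi)/2}e^{-\min_i\re D_i}.
\]
\end{lemma}
\begin{proof}
Let $p>2$ satisfy $\cos\varphi\ge1-2/p$, and put $F(z):=|z|^{p-2}z$. We recall the argument behind the sector bound of~\cite{liskevich1995}. The derivative of $F$ at $z\ne0$ in the direction $d$ is $|z|^{p-2}(\frac p2d+\frac{p-2}2\frac{z^2}{|z|^2}\bar d)$. Multiply its conjugate by $e^{j\varphi}d$. The real part of the result is at least $|z|^{p-2}|d|^2(\frac p2\cos\varphi-\frac{p-2}2)\ge0$. Integrating along a segment gives
\[
\re\big[\zeta(z-z')\overline{(F(z)-F(z'))}\big]\ge0\quad\text{for all }z,z' .
\]
Since $m_ir_i=1$ and $a_{ik}=a_{ki}$,
\[
\sum_im_i(Ay)_i\overline{F(y_i)}=\sum_{i<k}a_{ik}(y_i-y_k)\overline{(F(y_i)-F(y_k))}.
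\]
Along $\dot y=-(\zeta A+D)y$, the norm $(\sum_im_i|y_i|^p)^{1/p}$ therefore has logarithmic derivative at most $-\min_i\re D_i$. Passing to $\|\cdot\|_\infty$ costs a factor $N^{1/p}$. Take $1/p=(1-\cos\varphi)/2$, or let $p\to\infty$ if $\varphi=0$.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $\re\lambda_0>0$, $\im\lambda_0\ne0$, and
\[
\alpha'<\alpha(\lambda_0):=\tfrac12\big(1-|\im\lambda_0|/|\lambda_0|\big).
\]
There are a constant $C$ and a neighborhood $U$ of $\lambda_0$ with the following property. For every $N\ge1$ there is a rooted tree with $n\in[N/3,N]$ buses, all $r_i=1$, degrees at most $3$, and line weights in $[1/C,C]$. Its leaves number at least $n/C$ and are equivalent under its symmetries. Its Laplacian $A$ and leaf indicator $v$ satisfy
\[
\big|[(A-\lambda\mathbb I)^{-1}v]_0\big|\ge N^{\alpha'}/C,\qquad\lambda\in U .
\]
\end{lemma}
\begin{proof}
We may assume $\alpha'\ge0$, and we take $U$ to be a disc that avoids the real axis. Write $\lambda_0=|\lambda_0|e^{j\varphi}$ and $c_0:=2|\lambda_0|/\cos\varphi$. Fix a large integer $p$. Level $k$ of the tree has $n_k:=2^{\lfloor k/p\rfloor}$ buses. Each bus above the last level has $n_{k+1}/n_k\in\{1,2\}$ children. Let $N_k:=n_0+\dots+n_k$, and stop at the last level $L$ with $N_L\le N$. Put $\epsilon_k:=n_{k+1}/N_{k+1}$. Then $N_{k+1}\le3N_k$ and $N_k\le2pn_k$ for all $k$, and $\epsilon_k\le2/p$ for $k\ge p$.

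Share the total weight $c_0N_k/\epsilon_k$ equally among the lines between levels $k$ and $k+1$. Each line gets $c_0N_kN_{k+1}/n_{k+1}^2$, which lies in $[c_0/2,4p^2c_0]$.

Consider a vector $x$ with value $x_k$ on level $k$, where $x_0=1$. Let $y_k:=N_k^{-1}\sum_{i\le k}n_ix_i$. Summing rows over levels $0,\dots,k$ shows that $(A-\lambda\mathbb I)x$ vanishes on all levels below $L$ exactly when, for $k<L$,
\[
x_{k+1}=x_k-\epsilon_k\frac\lambda{c_0}y_k,\qquad y_{k+1}=y_k+\epsilon_k(x_{k+1}-y_k).
\]
Define $x$ by this recursion. Summing all rows gives $(A-\lambda\mathbb I)x=-\lambda(N_L/n_L)y_Lv$. Since $\lambda$ is not real, $A-\lambda\mathbb I$ is invertible. Hence $y_L\neq0$ and
\begin{equation}\label{eq:root}
\big|[(A-\lambda\mathbb I)^{-1}v]_0\big|\ge\frac1{2p|\lambda||y_L|}.
\end{equation}

One step of the recursion has matrix $\mathbb I+\epsilon_kB_\lambda+O(\epsilon_k^2)$, where
\[
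B_\lambda:=\begin{bmatrix}0&-\lambda/c_0\\1&-1\end{bmatrix}.
\]
Since $\lambda_0/c_0=(1+e^{2j\varphi})/4$, the eigenvalues of $B_{\lambda_0}$ are $-\frac12(1\pm je^{j\varphi})$. They are distinct, and their real parts are at most $-\alpha(\lambda_0)$. In the Euclidean norm of an eigenbasis, the step has norm at most
\[
1-\alpha(\lambda_0)\epsilon_k+C'\epsilon_k(\epsilon_k+|\lambda-\lambda_0|),
\]
with $C'$ independent of $p$. For $p$ large, $U$ small, and $k\ge p$, this is at most $(1-\epsilon_k)^{\alpha'}=(N_k/N_{k+1})^{\alpha'}$. The first $p$ steps cost a constant factor. Thus $|y_L|\le CN_L^{-\alpha'}$, and~\eqref{eq:root} completes the proof.
\end{proof}

The last lemma collects two standard facts~\cite[Ch.~4]{ransford1995}.
\begin{lemma}\label{lem:potential}
Let $\phi$ be analytic and bounded by $K$ on a half-plane or a slit disc, and continuous up to the finite boundary. If $|\phi|\le k\le K$ on a boundary set whose harmonic measure at $z$ is $\varpi$, then $|\phi(z)|\le k^{\varpi}K^{1-\varpi}$. On the right half-plane, for $y>0$,
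\begin{equation}\label{eq:poisson}
\ln|\phi(y)|\le\frac1\pi\int_{\mathbb R}\frac{y\ln|\phi(j\nu)|}{y^2+\nu^2}\,d\nu .
\end{equation}
\end{lemma}

\end{document}
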